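\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\edp}{\varepsilon_{\mathrm{DP}}}
\newcommand{\evert}{\varepsilon_{\mathrm{vert}}}
\newcommand{\ecube}{\varepsilon_{\mathrm{cube}}}
\newcommand{\edist}{\varepsilon_{\mathrm{dist}}}

\allowdisplaybreaks

\begin{document}
\title{Privacy Bounds for Linear Queries:\\ A Counterexample and a Short Corrected Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Laplace mechanism is a standard way to release linear queries, and pointwise maximal leakage (PML) measures what such a release reveals under a given prior.
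Zhao, Saeidian, and Oechtering stated a tight PML bound for arbitrary workloads, assuming independent records whose class probabilities are bounded below.
We show that this bound is false as stated, so it has no proof at full strength.
It fails for the Haar workload of their own evaluations, at every database size, noise scale, and probability lower bound.
We then give a necessary and sufficient condition for the bound to hold at all database sizes, with a short proof based on the equality case of the triangle inequality.
The condition covers every workload of counting queries.
For arbitrary workloads, we identify the best bound that does not depend on the database size, and the exact limit of the worst-case leakage as the database grows.
\end{abstract}

\section{Introduction}

Differential privacy (DP)~\cite{DMNS} assigns a mechanism one privacy parameter, whatever the distribution of the data.
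\emph{Pointwise maximal leakage} (PML)~\cite{PML,PMLgeneral} instead compares an adversary's posterior with the prior, so it can take advantage of what is known about that distribution.
The two are closely related: pure DP amounts to a PML bound on each record that holds for all product priors~\cite{Rethinking}.
It is therefore natural to ask how much a guarantee improves when very skewed priors are ruled out.

Zhao, Saeidian, and Oechtering~\cite{ZSO} studied this question for $m$ linear queries answered with Laplace noise, where each record falls in each class with probability at least $\alpha$.
Their main result~\cite[Thm.~2]{ZSO} bounds the leakage by a maximum over the subsets of the queries, or equivalently over the vertices of the cube $[-1,1]^m$.

This paper set out to give a simpler proof of that theorem.
At full strength this cannot be done, because \emph{the theorem is false}.
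Its proof restricts attention to outputs in the tails of the distribution, and other outputs can leak more.
We disprove the general statement, give a short proof for exactly those parameters for which it holds at all database sizes, and show what replaces it otherwise.

Earlier PML analyses of the Laplace mechanism treat a single counting query~\cite{Rethinking} and histograms~\cite{Histogram}, and our counterexample does not affect them.
The histogram proof rests on the triangle inequality, that is, on the metric form of privacy~\cite{Metric} of the Laplace mechanism.
The same step gives the second bound of Zhao et al.~\cite[Cor.~1]{ZSO}, which they offer as a cheaper relaxation of their theorem.
That inequality is correct.
We reprove it, and claim no novelty for it or its proof.
What we add is the analysis of its equality cases, which removes any need to divide the output space into regions.
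For large databases we use exponential tilting, following the idea behind the conditional limit theorems of Van Campenhout and Cover~\cite{VCC} and Csisz\'ar~\cite{Csiszar}.
We know of no earlier correction of~\cite{ZSO}.

\textbf{Contributions and Outline.}
First, we show that the triangle-inequality bound is the best one valid for all database sizes, and we determine exactly when the bound of~\cite[Thm.~2]{ZSO} equals it (Theorem~\ref{thm:main}).
This proves the latter bound and its tightness for all counting workloads (Corollary~\ref{cor:counting}).
Second, we show that the maximum over the \emph{solid} cube is always a lower bound on the worst-case leakage (Theorem~\ref{thm:lower}), which gives the counterexample (Corollary~\ref{cor:haar}).
Third, we prove that this lower bound is exact in the limit of many records (Theorem~\ref{thm:limit}).
The first two parts do not depend on the third.
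Section~\ref{sec:numerical} gives a violation that can be checked directly from the definition of PML.

\section{Preliminaries}
\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, and logarithms are natural.
A database consists of $n\geq1$ records $D_1,\dots,D_n$, each taking one of $k$ values, called classes and labeled by $[k]$.
Its distribution is $P_X$, and $X\in\mathbb{N}^k$ is its histogram.
Densities are denoted by $f$ and are always taken in their continuous versions.

\subsection{Pointwise Maximal Leakage}
PML is defined through adversarial gain functions~\cite{PML,PMLgeneral}.
Like~\cite{ZSO}, we compute with its equivalent form for a finite secret.

\begin{definition}[PML of a record~\cite{PMLgeneral}]
The leakage from $D_i$ to an outcome $y$ of $Y$ is
\[
  \ell(D_i\to y)=\log\max_{r\in[k]}\frac{f_{Y\mid D_i=r}(y)}{f_Y(y)}.
\]
\end{definition}

\subsection{Differential Privacy and Laplace Mechanism}
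The Laplace mechanism with scale $b>0$ adds to an $\bR^m$-valued query an independent vector $N$ with density $u\mapsto(2b)^{-m}e^{-\|u\|_1/b}$.
Its DP parameter $\edp$ is the largest $\ell_1$-change in the query caused by replacing one record, divided by $b$~\cite{DMNS}.

\subsection{Linear Queries}
A workload is a matrix $W=(w_{lj})\in\bR^{m\times k}$ with columns $w_{:,j}$, and the released vector is $Y=WX+N$.
We put
\[
  v_j=w_{:,j}/b,\qquad \Delta_{r,j}=\|v_r-v_j\|_1,
\]
so that $\edp=\max_{r,j}\Delta_{r,j}$.
We also write $S=\sum_{i=1}^n v_{D_i}$ and $S^-=\sum_{i=2}^n v_{D_i}$.
Thus $Y/b=S+N/b$.

\section{Linear Query Release under Pointwise Maximal Leakage}
We first restate the bound in question, then settle when it holds, and finally evaluate it on three workloads.

\subsection{Theoretical Analysis}
Fix $\alpha\in(0,1/k]$.
Let $\cP_\alpha$ be the set of probability vectors on $[k]$ with all entries at least $\alpha$.
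Let $\cQ_\alpha$ be the set of priors under which the records are independent and each has its distribution in $\cP_\alpha$.
They need not be identically distributed.
By symmetry it suffices to study the first record, whose worst-case leakage is
\[
  \varepsilon_n=\sup_{P_X\in\cQ_\alpha}\;\sup_{y\in\bR^m}\ell(D_1\to y).
\]

\begin{claim}[{Stated in~\cite[Thm.~2]{ZSO}}]
\label{claim}
For all $W$, $b$, $\alpha$, and $n$,
\begin{equation}
\label{eq:claim}
  \varepsilon_n\leq\max_{\cI\subseteq[m]}\log
  \frac{\max_j e^{-c_j^\cI/b}}
       {\alpha\sum_j e^{-c_j^\cI/b}+(1-k\alpha)\min_j e^{-c_j^\cI/b}},
\end{equation}
where $c_j^\cI=\sum_{l\in\cI}w_{lj}-\sum_{l\notin\cI}w_{lj}$.
\end{claim}

All bounds below come from one function of $u\in\bR^k$:
\begin{align*}
  \phi(u)&=\max_{p\in\cP_\alpha}\Big(-\log\sum_j p_je^{-u_j}\Big)\\
  &=-\log\Big(\alpha\sum_j e^{-u_j}+(1-k\alpha)\min_j e^{-u_j}\Big).
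\end{align*}
The second form holds because each class must receive mass $\alpha$, and the remaining mass is best placed on a smallest term (as in~\cite[Lem.~2]{ZSO}).
It shows that $\phi$ is continuous and strictly increasing in every coordinate.
For $r\in[k]$ and $\theta\in\bR^m$, let
\[
  \phi_r(\theta)=\phi\big((\theta^\top(v_r-v_j))_{j}\big),\qquad
  \bar\phi_r=\phi\big((\Delta_{r,j})_{j}\big),
\]
and define
\begin{align*}
  \evert&=\max_r\max_{\theta\in\{-1,1\}^m}\phi_r(\theta),\\
  \ecube&=\max_r\max_{\theta\in[-1,1]^m}\phi_r(\theta),\\
  \edist&=\max_r\bar\phi_r.
\end{align*}
If $\theta$ equals $-1$ on $\cI$ and $1$ elsewhere, then $\theta^\top v_j=-c_j^\cI/b$.
Hence the right-hand side of~\eqref{eq:claim} is $\evert$.
The quantity $\edist$ is the bound of~\cite[Cor.~1]{ZSO}.

Call a class $r$ a \emph{corner} if, in every row $l$ of $W$, the entry $w_{lr}$ is a largest or a smallest entry of that row.

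\begin{theorem}
\label{thm:main}
Fix $W$, $b$, and $\alpha$.
\begin{enumerate}[label=(\roman*)]
  \item We have $\varepsilon_n\leq\edist$ for all $n$, with equality for $n=1$.
  \item The bound~\eqref{eq:claim} holds for all $n$ if and only if some class maximizing $\bar\phi_r$ is a corner. In that case, it is attained for every $n$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Let $p$ be the distribution of $D_1$, let $z=y/b$, and put $L_j=\bE\,e^{-\|z-v_j-S^-\|_1}$.
By independence, $f_{Y\mid D_1=j}(y)=(2b)^{-m}L_j$, so
\begin{equation}
\label{eq:ratio}
  \ell(D_1\to y)=\max_r\Big(-\log\sum_j p_j\frac{L_j}{L_r}\Big).
\end{equation}
The triangle inequality gives $L_j/L_r\geq e^{-\Delta_{r,j}}$, hence $\varepsilon_n\leq\edist$.
If $n=1$ or $r$ is a corner, no cancellation occurs in any coordinate of $\sum_i(v_r-v_{D_i})$, so $\|nv_r-S\|_1=\sum_i\Delta_{r,D_i}$.
At $z=nv_r$ we then have $L_j/L_r=e^{-\Delta_{r,j}}$ for all $j$, and the best $p\in\cP_\alpha$ gives leakage at least $\bar\phi_r$.
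This proves~(i), and shows that a maximizing corner attains $\edist$ for every $n$.

By~(i), the bound~\eqref{eq:claim} holds for all $n$ exactly when $\edist\leq\evert$.
Every sign vector $\theta$ satisfies $\theta^\top(v_r-v_j)\leq\Delta_{r,j}$, so $\phi_r(\theta)\leq\bar\phi_r\leq\edist$.
Since $\phi$ is strictly increasing, $\phi_r(\theta)=\bar\phi_r$ if and only if $\theta_l(w_{lr}-w_{lj})\geq0$ for all $l$ and $j$.
Such a $\theta$ exists if and only if $r$ is a corner, which proves~(ii).
\end{IEEEproof}

\begin{corollary}
\label{cor:counting}
If each row of $W$ takes at most two values, then~\eqref{eq:claim} holds and is attained for all $n$, $b$, and $\alpha$.
\end{corollary}
\begin{IEEEproof}
Every class is a corner.
\end{IEEEproof}

This covers histograms, range queries, and contingency tables.
For these workloads $\evert=\edist$, so there is no need to enumerate $2^m$ subsets.
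For $W=I_k$ with $k\geq2$, the common value is $-\log(\alpha+(1-\alpha)e^{-2/b})$, as found in~\cite{Histogram}.

Without a maximizing corner, Claim~\ref{claim} fails at $n=1$.
The next two results show that assuming a large database does not repair it.

\begin{theorem}
\label{thm:lower}
For all $W$, $b$, $\alpha$, and $n$, we have $\varepsilon_n\geq\ecube$.
\end{theorem}
\begin{IEEEproof}
Fix $r\in[k]$, $p\in\cP_\alpha$, and $\theta\in(-1,1)^m$, and draw the records independently from $p$.
For every $y$,
\[
  f_{Y\mid D_1=r}(y)\leq e^{\varepsilon_n}\sum_j p_jf_{Y\mid D_1=j}(y).
\]
Multiply by $e^{\theta^\top y/b}$ and integrate over $y$.
The density $f_{Y\mid D_1=j}$ contributes $Me^{\theta^\top v_j}$, where $M=\bE\,e^{\theta^\top(S^-+N/b)}$ is positive, and finite because $\|\theta\|_\infty<1$.
Dividing by $Me^{\theta^\top v_r}$ gives
\[
  \varepsilon_n\geq-\log\sum_j p_je^{-\theta^\top(v_r-v_j)}.
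\]
Maximize over $p$ and $r$, and pass to the closed cube by continuity.
\end{IEEEproof}

We apply this to the Haar difference workload used in~\cite[Sec.~III-B]{ZSO}:
\begin{equation}
\label{eq:haar}
  \setlength{\arraycolsep}{3.5pt}
  W=\left[\begin{array}{rrrrrrrr}
  1&1&1&1&1&1&1&1\\
  1&1&1&1&-1&-1&-1&-1\\
  1&1&-1&-1&0&0&0&0\\
  0&0&0&0&1&1&-1&-1\\
  1&-1&0&0&0&0&0&0\\
  0&0&1&-1&0&0&0&0\\
  0&0&0&0&1&-1&0&0\\
  0&0&0&0&0&0&1&-1
  \end{array}\right].
\end{equation}

\begin{corollary}
\label{cor:haar}
For the workload~\eqref{eq:haar}, the bound~\eqref{eq:claim} is false for every $n\geq1$, $b>0$, and $\alpha\in(0,1/8]$.
\end{corollary}
\begin{IEEEproof}
Put $t=e^{-1/b}$.
For a sign vector $\theta$, the number $\theta^\top w_{:,j}-\theta_1$ is a sum of three signs, one each from row~2, rows~3--4, and rows~5--8.
As $j$ ranges over $[8]$, each of the eight sign patterns occurs once.
The gaps from the largest sum are therefore $0,2,2,2,4,4,4,6$, and
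\[
  e^{-\evert}=\alpha(1+3t^2+3t^4+t^6)+(1-8\alpha)t^6.
\]
Now take $\theta=(1,1,1,1,1,0,0,1)^\top$.
The gaps $\theta^\top(w_{:,1}-w_{:,j})$ are $0,2,3,3,3,3,4,6$, so
\begin{align*}
  e^{-\phi_1(\theta)}&=\alpha(1+t^2+4t^3+t^4+t^6)+(1-8\alpha)t^6\\
  &=e^{-\evert}-2\alpha t^2(1-t)^2.
\end{align*}
By Theorem~\ref{thm:lower}, $\varepsilon_n\geq\phi_1(\theta)>\evert$.
\end{IEEEproof}

Once the vertices are replaced by the solid cube, the formula of~\cite{ZSO} becomes asymptotically exact for every workload.

\begin{theorem}
\label{thm:limit}
Let $\delta=\alpha^{-1}e^{\edp}\sqrt{2m\edp}\;n^{-1/4}$.
If $n\geq2$ and $\delta<1$, then
\[
  \ecube\leq\varepsilon_n\leq\ecube+\log\frac{1+\delta}{1-\delta}.
\]
In particular, $\varepsilon_n\to\ecube$ as $n\to\infty$, for all $W$, $b$, and $\alpha$.
\end{theorem}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}.
The upper bound is proved in Appendix~\ref{app:limit}.
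\end{IEEEproof}

\begin{remark}
These results relate to~\cite{ZSO} as follows.
\begin{enumerate}[label=(\roman*)]
  \item The faulty step is~\cite[Lem.~1]{ZSO}. It asserts that one need only consider outputs with each $y_l$ outside the interval $(n\min_jw_{lj},\,n\max_jw_{lj})$. The worst leakage over those outputs is indeed $\evert$. The reason given for discarding the others is that the denominator $f_Y(y)$ is smallest in the tails. But the numerator $f_{Y\mid D_1=r}(y)$ shrinks there too, so nothing follows about the ratio.

  \item For fixed $p$ and $r$, the map $\theta\mapsto-\log\sum_jp_je^{-\theta^\top(v_r-v_j)}$ is concave, so its maximum over the cube need not be at a vertex. Since $\cP_\alpha$ has at most $k$ extreme points, $\ecube$ can be computed from at most $k^2$ concave maximizations.

  \item The qualitative comparison with DP in~\cite{ZSO} survives. If $\edp>0$, then $\edist<\edp$, because $\Delta_{r,j}\leq\edp$ with strict inequality at $j=r$. However, for the workload~\eqref{eq:haar}, a noise scale chosen to make $\evert$ equal to a target does not meet that target.
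\end{enumerate}
\end{remark}

\subsection{Numerical Evaluations}
\label{sec:numerical}
Take $k=m=8$, $b=1$, and $\alpha=1/8$, so the prior is uniform, and let $t=e^{-1}$.
Table~\ref{tab:values} compares three workloads.
\begin{enumerate}[label=(\roman*)]
  \item For the \emph{histogram query}, Corollary~\ref{cor:counting} gives the worst-case leakage $\log(8/(1+7t^2))$ for every $n$.

  \item For the \emph{range queries} $[1,l]$ with $l\in[8]$, we have $\Delta_{r,j}=|r-j|$, and the same corollary gives $\log(8/\sum_{j=0}^7t^j)$.

  \item For the \emph{difference queries}~\eqref{eq:haar}, the $\ell_1$-distances from the first column are $0,2,4,4,6,6,6,6$. With $n=1$ and $y=w_{:,1}$, the definition of PML gives
  \[
    \ell(D_1\to y)=\log\frac{8}{1+t^2+2t^4+4t^6}\approx1.912,
  \]
  whereas~\eqref{eq:claim} promises at most $\log(8/(1+t^2)^3)\approx1.699$.
  All classes are equivalent by symmetry, and $\theta=w_{:,1}$ satisfies the first-order conditions for maximizing the concave function $\phi_1$ on the cube. Hence $\ecube=\log(8/(1+t^2+2t^3+4t^4))$.
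\end{enumerate}

\begin{table}[ht]
\centering
\caption{Claimed and actual worst-case leakage, in nats}
\label{tab:values}
\begin{tabular}{lcccc}
\hline
Workload & $\evert$ & $\ecube$ & $\edist$ & $\edp$\\
 & (claimed) & ($n\to\infty$) & ($n=1$) & \\
\hline
Histogram  & 1.413 & 1.413 & 1.413 & 2\\
Range      & 1.621 & 1.621 & 1.621 & 7\\
Difference & 1.699 & 1.811 & 1.912 & 6\\
\hline
\end{tabular}
\end{table}

\section{Conclusions and Future Work}
The bound of~\cite[Thm.~2]{ZSO} does not hold for general linear queries.
It holds at all database sizes exactly when a class maximizing $\bar\phi_r$ is a corner, and there it follows from the triangle inequality.
For every workload, the worst-case leakage lies between $\ecube$ and $\edist$.
It equals $\edist$ for one record and tends to $\ecube$ as the number of records grows.

When there is no maximizing corner, we have not found a closed form for $\varepsilon_n$ at a given $n\geq2$, nor classified the individual values of $n$ at which~\eqref{eq:claim} may still hold.
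The error term in Theorem~\ref{thm:limit} is also not optimized, and a sharper one would be needed to calibrate noise at practical database sizes.

\appendices
\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}
We use Hoeffding's lemma~\cite{Hoeffding}: if $U$ takes values in an interval of length $c$, then $\bE\,e^{\lambda(U-\bE U)}\leq e^{\lambda^2c^2/8}$ for all $\lambda\in\bR$.
Fix $P_X\in\cQ_\alpha$ and $z=y/b$.
We will find one $\theta$ in the cube for which $L_j$ is nearly proportional to $e^{\theta^\top v_j}$.

\emph{Step 1: Choosing the tilt.}
Let $\theta$ minimize $\psi(\theta)=\log\bE\,e^{\theta^\top(S-z)}$ over $[-1,1]^m$.
Let $Q$ be the distribution of the records obtained by reweighting $P_X$ by $e^{\theta^\top(S-z)-\psi(\theta)}$.
Under $Q$ the records are independent, with marginals
\[
  q_i(j)=\frac{P_{D_i}(j)e^{\theta^\top v_j}}{\sum_{j'}P_{D_i}(j')e^{\theta^\top v_{j'}}}
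  \geq\beta:=\alpha e^{-\edp}.
\]
With $\bar s=\bE_QS$, we have $\nabla\psi(\theta)=\bar s-z$.
Minimality gives $(\theta'-\theta)^\top(\bar s-z)\geq0$ for every $\theta'$ in the cube, so $\theta^\top(\bar s-z)=-\|\bar s-z\|_1$.
Thus the function
\[
  \rho(s)=\|s-z\|_1+\theta^\top(s-z)
\]
vanishes at $\bar s$.
It is nonnegative and $2$-Lipschitz in the $\ell_1$-norm, so $0\leq\rho(s)\leq2\|s-\bar s\|_1$.

Write $\bE_j=\bE_Q[\,\cdot\mid D_1=j]$, and set $F=e^{-\rho(S)}\in(0,1]$ and $Z_j=\bE_jF$.
Since $e^{-\|z-S\|_1}=e^{\theta^\top(S-z)}F$,
\begin{equation}
\label{eq:factor}
  L_j=Ce^{\theta^\top v_j}Z_j,
\end{equation}
where $C=\bE\,e^{\theta^\top(S^--z)}$ does not depend on $j$.

Under $\bE_j$, each coordinate of $S-\bar s$ is the sum of a constant and $n-1$ independent centered variables, all at most $\edp$ in absolute value.
Its second moment is therefore at most $n\edp^2$.
Hence $\bE_j\rho(S)\leq K:=2m\edp\sqrt n$, and Jensen's inequality gives
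\begin{equation}
\label{eq:Z}
  Z_j\geq e^{-K}\qquad\text{for all }j\in[k].
\end{equation}

\emph{Step 2: Concentration after reweighting.}
This is the usual change-of-measure argument behind transportation inequalities (see, e.g.,~\cite{BLM}).
For $r,j\in[k]$, define
\[
  A_j=\frac1{n-1}\sum_{i=2}^n\frac{\mathbf 1\{D_i=j\}}{q_i(j)},\qquad
  a_{rj}=\frac{\bE_r[FA_j]}{Z_r}.
\]
Under $\bE_r$, the variable $A_j$ has mean $1$ and is a sum of $n-1$ independent terms with values in $[0,1/(\beta(n-1))]$.
Apply Jensen's inequality with the probability weight $F/Z_r$, and then use $F\leq1$, the bound~\eqref{eq:Z}, and Hoeffding's lemma.
For every $\lambda\in\bR$, this gives
\begin{align*}
  \lambda(a_{rj}-1)&\leq\log\frac{\bE_r[Fe^{\lambda(A_j-1)}]}{Z_r}\\
  &\leq K+\frac{\lambda^2}{8\beta^2(n-1)}.
\end{align*}
Choosing $\lambda=4\beta^2(n-1)(a_{rj}-1)$ and using $2(n-1)\geq n$, we obtain
\begin{equation}
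\label{eq:a}
  (a_{rj}-1)^2\leq\frac{K}{2\beta^2(n-1)}\leq\frac{K}{\beta^2n}=\delta^2.
\end{equation}

\emph{Step 3: Swapping two records.}
By the definition of $A_j$ and independence,
\[
  Z_ra_{rj}=\frac1{n-1}\sum_{i=2}^n\bE_Q[F\mid D_1=r,\,D_i=j].
\]
In the $i$-th term, $F$ is a function of $S=v_r+v_j+\sum_{i'\neq1,i}v_{D_{i'}}$, whose distribution is symmetric in $r$ and $j$.
Hence $Z_ra_{rj}=Z_ja_{jr}$.
Combining this with~\eqref{eq:factor} and~\eqref{eq:a} yields, for all $r$ and $j$,
\[
  \frac{L_j}{L_r}=\frac{a_{rj}}{a_{jr}}\,e^{-\theta^\top(v_r-v_j)}
  \geq\frac{1-\delta}{1+\delta}\,e^{-\theta^\top(v_r-v_j)}.
\]
Substituting into~\eqref{eq:ratio}, we get
\[
  \ell(D_1\to y)\leq\max_r\phi_r(\theta)+\log\frac{1+\delta}{1-\delta}.
\]
The first term is at most $\ecube$, and $P_X$ and $y$ were arbitrary.
\hfill\IEEEQED

\end{document}
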